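\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}
\title{Successive Decoding of Polar Codes Loses Capacity on Arbitrarily Varying Binary Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polar code designed for a binary symmetric channel might be expected to keep working when some of its bits meet less noise. We study this when each position has its own crossover probability, unknown to both terminals, in an interval $[p,q]$ with $0\le p<q<1/2$. We allow every successive decoder, meaning arbitrary decision rules to which uniformly random frozen bits are revealed in order. We give a minimax formula for the best rate of Ar{\i}kan's transform under such decoding, and prove that for every such interval it is strictly below the capacity $1-h(q)$. With the information set designed for $q$, successive decoding fails asymptotically at every positive rate, even with lists of subexponential size, although nearest-codeword decoding of the same code succeeds below capacity.
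\end{abstract}

\begin{IEEEkeywords}
Polar codes, mismatched decoding, arbitrarily varying channels.
\end{IEEEkeywords}

\section{Introduction}
Ar{\i}kan's polar codes \cite{Arikan} reach the symmetric capacity of every binary-input discrete memoryless channel (B-DMC) with complexity $O(N\log N)$. Two copies of a channel $W$ are turned into the channels
\begin{align*}
W^-(y_1y_2\mid u_1)&=\textstyle\sum_{u_2}\tfrac12W(y_1\mid u_1\oplus u_2)W(y_2\mid u_2),\\
W^+(y_1y_2u_1\mid u_2)&=\tfrac12W(y_1\mid u_1\oplus u_2)W(y_2\mid u_2).
\end{align*}
Iteration gives a channel $W^s$ for each word $s\in\{-,+\}^n$. Data are placed on an information set $\cA$ of good channels, the other inputs are frozen, and a successive cancellation decoder (SCD) recovers the inputs in order.

Both $\cA$ and the decision rules depend on the channel, so a designer who knows only a class of channels is led to design for its worst member. Hassani, Korada and Urbanke \cite{HKU} found the best rate when the decoder knows the channel. It can be smaller than the compound capacity, but nothing is lost if one member of the class is degraded with respect to all others. The latter remains true when the channel changes with the position, provided the decoder knows the sequence \cite{AlsanOrder}. Alsan \cite{Alsan} took this knowledge away from the decoder and proposed order conditions for robustness. Her main example is a binary symmetric channel (BSC) decoded with the metric of a noisier BSC. Further results on a fixed metric over a stationary channel are in \cite{AlsanUniv,AlsanThesis,AlsanCap}.

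The argument of \cite{Alsan} improves one half of the block at a time. This suggests asking whether the improvement may differ from position to position. Suppose we know only that each crossover probability lies in $[p,q]$, which defines an arbitrarily varying channel \cite{BBT}. Every position is at least as good as BSC$(q)$, so the obstruction of \cite{HKU} is absent. Can a successive decoder, with the best possible decision rules, reach the rate $1-h(q)$, where $h$ is the binary entropy function?

We show that it cannot, for any $0\le p<q<1/2$, and we characterize the rate it can reach. Here ``successive'' means that the frozen bits are uniformly random and no decision uses later ones. The reason for the loss is that lowering the noise at undisclosed positions can turn an almost perfect synthetic channel into an almost useless one. That helpful changes can move an information-theoretic threshold was discovered, for community detection and broadcast trees, by Moitra, Perry and Wein \cite{MPW}. Their adversary inspects the random instance, whereas ours sees neither the message nor the noise.

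Section II fixes the model, Section III contains the results, and Section IV discusses their scope. The Appendix holds the auxiliary proofs.

\section{Preliminaries}
Throughout, $0\le p<q<1/2$, $V=\mathrm{BSC}(q)$, $b=\ln\frac{1-q}{q}$, and $N=2^n$. The input $u\in\{0,1\}^N$ is uniform, frozen bits included. The output is $y=uG_N\oplus e$, where $G_N$ is the transform of \cite{Arikan}. Under a \emph{profile} $\epsilon\in[p,q]^N$, the bits $e_i$ are independent of each other and of $u$, and $\Prob_\epsilon[e_i=1]=\epsilon_i$. Each such noise law is a mixture of those with $\epsilon\in\{p,q\}^N$.

A \emph{successive decoder with list size $L$} produces, for each $i$, a set $\mathcal L_i\subseteq\{0,1\}^i$ with at most $L$ elements. It does so by an arbitrary, possibly randomized, rule applied to $y$ and to the frozen bits of index at most $i$. It succeeds if $u_1^i\in\mathcal L_i$ for all $i$. The rules may depend on $p$, $q$ and $\cA$, but not on $\epsilon$. This covers the SCD with any metric, and list decoding with any pruning rule based on these data.

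Let $C_S(p,q)$ be the supremum of the rates $R$ for which there are sets with $|\cA|\ge RN$ and successive decoders with $L=1$ whose success probability tends to $1$, uniformly over profiles, as $n\to\infty$. Let $\cA_N(V,R)$ consist of the $\lfloor RN\rfloor$ indices with the smallest Bhattacharyya parameters $Z(V^s)$. The following standard monotonicity argument (compare \cite{TZ}) shows that the code itself is robust.

\begin{proposition}\label{prop:ml}
For $R<1-h(q)$, the error probability of nearest-codeword decoding with information set $\cA_N(V,R)$ tends to $0$ uniformly over $\epsilon\in[0,q]^N$.
\end{proposition}
\begin{IEEEproof}
The event that another codeword is at least as close to $y$ as the transmitted one is increasing in $e$, so it is most likely under $V$. There its probability is at most twice the maximum likelihood error probability, which vanishes by \cite{Arikan}.
\end{IEEEproof}

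\subsubsection*{Blocks and segments}
Words are identified with indices in lexicographic order, with $-$ before $+$. Let $B=2^m\le N$ and $T=N/B$. Cut $uG_N$ into $T$ consecutive blocks, and write the $t$-th as $v^{(t)}G_B$. If a word $s$ of length $m$ has index $j$, the words beginning with $s$ form the \emph{segment} $(j-1)T+1,\dots,jT$. The recursion defining $G_N$ gives
\begin{equation}\label{eq:seg}
(v_j^{(1)},\dots,v_j^{(T)})=(u_{(j-1)T+1},\dots,u_{jT})\,G_T .
\end{equation}

Consider one block, and draw its profile from a law $\pi$ on $\{p,q\}^B$ without revealing it. Let $W_\pi^s$ be the B-DMC $v_j\mapsto(y,v_1^{j-1})$. Independent profiles on the two halves give $W^{s\pm}_{\pi\otimes\pi}=(W_\pi^s)^\pm$. Define
\begin{equation}\label{eq:J}
J(s)=\min_\pi I(W_\pi^s)\le I(V^s),\qquad J_m=2^{-m}\sum_{s\in\{-,+\}^m}J(s).
\end{equation}

\subsubsection*{A quadratic channel parameter}
For a B-DMC $W$ with uniform input, let $\chi(W)$ be the mean square of the difference between the two posterior probabilities. We use the standard relations
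\begin{equation}\label{eq:std}
\begin{gathered}
\chi(W^-)=\chi(W)^2,\qquad Z(W^+)=Z(W)^2,\qquad I(W^-)+I(W^+)=2I(W),\\
1-Z(W)\le I(W)\le\chi(W)\le1-Z(W)^2 .
\end{gathered}
\end{equation}
Since also $Z(W^-)\le2Z(W)-Z(W)^2$, we have $Z(V^s)<1$, and hence $\chi(V^s)>0$, for all $s$.

Put $z=eG_B^{-1}$ and $\sigma=(-1)^{z_j}$. The output $y$ is independent of $e$, and $yG_B^{-1}=v\oplus z$. Therefore
\begin{equation}\label{eq:syn}
1-I(W_\pi^s)=H(z_j\mid z_1^{j-1}),\qquad
1-\chi(W_\pi^s)=\min_{g}\E_\pi\big(\sigma-g(z_1^{j-1})\big)^2,
\end{equation}
where $g$ ranges over functions with values in $[-1,1]$.

Let $g_V$ be the minimizer under $V$, and write $D_s=\sigma g_V(z_1^{j-1})=\tanh\Lambda_s$. Then $2\Lambda_s$ is the log-likelihood ratio in favor of the true bit, as computed by the SCD for $V$ from correct earlier bits. It is a function of $e$. For the empty word it is given by $\Lambda=(-1)^e\,b/2$, and in terms of the two halves of $e$ the recursion of \cite{Arikan} reads
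\begin{equation}\label{eq:rec}
\Lambda_{s+}=\Lambda_s'+\Lambda_s'',\qquad \Lambda_{s-}=\Lambda_s'\boxplus\Lambda_s'',
\end{equation}
where $\tanh(x\boxplus x')=\tanh x\tanh x'$. Note that $|x\boxplus x'|\le\min(|x|,|x'|)$ and
\begin{equation}\label{eq:box}
e^{-(x\boxplus x')}=\sqrt{\frac{\cosh(x-x')}{\cosh(x+x')}}\le e^{-x}+e^{-x'} .
\end{equation}

\section{Results}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $0\le p<q<1/2$.
\begin{enumerate}
\item[(i)] $0<C_S(p,q)<1-h(q)$.
\item[(ii)] For every $0<R<1-h(q)$ and $\alpha>0$ there is $c>0$ such that the following holds for all large $N$. For the information set $\cA_N(V,R)$ and any successive decoder with list size $L$, some profile in $\{p,q\}^N$ with at most $\alpha N$ entries equal to $p$ makes the success probability at most $L2^{-cN}$.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas and two further theorems.

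\begin{lemma}\label{lem:conv}
Fix a word $s$ of length $m$, a law $\pi$, and $\theta>0$. There is $c>0$ with the following property. If $\cA$ contains at least $(I(W_\pi^s)+\theta)T$ indices of the segment of $s$, then every successive decoder with list size $L$ has success probability at most $2L2^{-cN}$, on average over $\epsilon\sim\pi^{\otimes T}$.
\end{lemma}

\begin{lemma}\label{lem:ach}
There is a function $r(\gamma)$, tending to $1$ as $\gamma\to0$, such that for all $m$ and $0<\gamma<1/2$,
\[
C_S(p,q)\ge r(\gamma)\,2^{-m}\,\big|\{s\in\{-,+\}^m:J(s)\ge1-\gamma\}\big| .
\]
For fixed $m$ and $\gamma$ the decoders use $O(N\log N)$ operations.
\end{lemma}

Both lemmas are proved in the Appendix. They lead to a formula modeled on the compound rate bounds of \cite[Theorem 5]{HKU}.

\begin{theorem}\label{thm:cap}
The sequence $J_m$ is nonincreasing and converges to $C_S(p,q)$. Every smaller rate is achievable with $O(N\log N)$ operations. For every $R>C_S(p,q)$ there is $c>0$ such that, for large $N$ and any $\cA$ with $|\cA|\ge RN$, every successive decoder with list size $L$ has success probability at most $L2^{-cN}$ under some profile.
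\end{theorem}

The main work is to show that the minimum in \eqref{eq:J} need not be attained by the noisiest profile.

\begin{theorem}\label{thm:kill}
For every $0<\eta<1$ there are a word $s$ and a law $\pi$, under which the expected fraction of entries equal to $p$ is at most $\eta$, such that
\[
I(V^s)\ge1-\eta\qquad\text{and}\qquad I(W_\pi^s)\le\eta .
\]
\end{theorem}

We deduce Theorem \ref{thm:main} now, and give each of the other two theorems its own subsection.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
(i) By Theorem \ref{thm:kill}, some word of some length $m$ has $J(s)<I(V^s)$. The numbers $I(V^s)$ average to $1-h(q)$, so $C_S\le J_m<1-h(q)$. The all-plus word corresponds to a repetition code. As its length grows, majority voting has vanishing error uniformly over profiles, so $J(+\cdots+)\to1$ by Fano's inequality. Lemma \ref{lem:ach} then gives $C_S>0$.

(ii) We use \cite[Theorem 3]{HMTU}. For a symmetric B-DMC $W$ with $0<I(W)<1$, a real $t$, and $f(n)=o(\sqrt n)$, the fraction of words $s$ of length $n$ with
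\begin{equation}\label{eq:hmtu}
\log_2\big(-\log_2Z(W^s)\big)\ge n/2+t\sqrt n/2+f(n)
\end{equation}
tends to $I(W)Q(t)$, where $Q$ is the Gaussian tail function.

Choose $t$ with $Q(t)=R/2$. For large $n$, fewer than $\lfloor RN\rfloor$ words satisfy \eqref{eq:hmtu} with $W=V$ and $f=0$, so all of them belong to $\cA_N(V,R)$. Take $s$ and $\pi$ from Theorem \ref{thm:kill} with $\eta=\min(\alpha/2,R/8)$, and let $m$ be the length of $s$. Apply the same result to $V^s$, with $n-m$ steps and the bounded $f$ that keeps the threshold unchanged. It shows that $\cA_N(V,R)$ contains a fraction at least $I(V^s)R/2-o(1)\ge R/4-o(1)$ of the segment of $s$. Thus Lemma \ref{lem:conv} applies with $\theta=R/16$.

By Markov's inequality, $\epsilon\sim\pi^{\otimes T}$ has at most $\alpha N$ entries equal to $p$ with probability at least $1/2$. One such profile therefore has success probability at most $4L2^{-cN}$. Decreasing $c$ absorbs the factor $4$.
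\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:cap}}
Let $\pi$ attain $J(s)$. Using $\pi\otimes\pi$ for both extensions of $s$ gives
\begin{equation}\label{eq:super}
J(s-)+J(s+)\le2J(s),\qquad J(s-)\le\Psi(J(s)).
\end{equation}
The second inequality is Mrs.\ Gerber's lemma \cite{WZ}, with $\Psi(1-h(a))=1-h(2a(1-a))$ for $0\le a\le1/2$. The function $\Psi$ is continuous, and $\Psi(x)<x$ on $(0,1)$.

The first inequality shows that $J_m$ is nonincreasing. It also shows that $J$, evaluated on the prefixes of a uniformly random infinite word, is a bounded supermartingale. Its limit $J_*$ has mean $\lim J_m$. Almost surely the word has infinitely many minus letters, so $J_*\le\Psi(J_*)$ and $J_*\in\{0,1\}$. Letting $m\to\infty$ and then $\gamma\to0$ in Lemma \ref{lem:ach} gives $C_S\ge\lim J_m$, with the stated complexity.

Conversely, let $R>J_m$ for some $m$, and let $|\cA|\ge RN$. By averaging, $\cA$ contains at least $(J(s)+R-J_m)T$ indices of the segment of some word $s$ of length $m$. Apply Lemma \ref{lem:conv} with the law attaining $J(s)$, and take $c$ below all of the $2^m$ resulting constants. This proves the last assertion and $C_S\le\lim J_m$. \hfill$\blacksquare$

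\subsection{Proof of Theorem \ref{thm:kill}}
Under $V$ the decoder is calibrated, in the sense that $\E D_s=\E D_s^2$. We will find a profile under which it is overconfident, $\E D_s<\E D_s^2$, and then amplify the defect. After plus steps, $\Lambda_s$ lies on the lattice $b\Z$, and a minus step moves it slightly off the lattice. A single stretch of cleaner positions biases this displacement, so that near-ties lean toward the wrong bit. Three propositions make this precise.

Set $\omega_0=2\pi/b$ and
\[
w(x)=\sqrt{2\cosh x},\quad \delta(x)=\tfrac12\ln(1+e^{-2|x|}),\quad
\kappa(\omega)=\frac{\omega}{\cosh(\pi\omega/2)},\quad
G(x)=\sum_{k\ge1}\kappa(k\omega_0)\sin(k\omega_0x).
\]
The function $G$ is odd, Lipschitz, and $b$-periodic.

\begin{proposition}\label{prop:sign}
For every $b>0$, $\ \sum_{n\in\Z}w(bn)\,G(\delta(bn))>0$.
\end{proposition}

Its proof is deferred to the Appendix. Until the end of the proof of Proposition \ref{prop:over}, the positive constants $c$ and all implied constants depend only on $p$ and $q$.

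Let $K\ge2$ be a power of two. For $r\in\{p,q\}$, let $X$ and $Y$ be, under $\E_r$, independent copies of $b(K/2-\mathrm{Bin}(K,r))$. Put
\[
A=X\boxplus Y,\qquad A^\circ=\operatorname{sgn}(XY)\min(|X|,|Y|)\in b\Z .
\]
Thus $A$ is $\Lambda_s$ for the word made of $\log_2K$ plus letters and one minus letter, under the constant profile $r$. Both $|A|$ and $|A^\circ|$ are at most $Kb/2$. We have $\E_re^{-tX}=M_r(t)^K$, where $M_r(t)=(1-r)e^{-tb/2}+re^{tb/2}$. Define
\[
\rho_r=\frac{M_r(1/2)^2}{M_r(1)},\qquad \langle f\rangle_r=\frac{\E_r[e^{-A}f]}{M_r(1)^K}.
\]

\begin{proposition}\label{prop:lattice}
Suppose $p>0$. Then, for $r\in\{p,q\}$:
\begin{enumerate}
\item[A)] $\rho_q<\rho_p<1$, $\ \langle1\rangle_r\le2$, and $\langle1\rangle_q\ge1$;
\item[B)] $\langle|A-A^\circ|\rangle_r\le2\rho_r^K$;
\item[C)] $\langle G(A)\rangle_p\le-cK^{-1/2}\rho_p^K$ for all large $K$.
\end{enumerate}
\end{proposition}
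\begin{IEEEproof}
A) With $\lambda=e^{b/2}$, direct calculation gives
\[
1-\rho_r=\frac{(\lambda-1)^2}{1/r+\lambda^2/(1-r)} .
\]
The denominator is strictly decreasing on $(0,q]$, because $(1-r)/r\ge\lambda^2>\lambda$ there. The bound $\langle1\rangle_r\le2$ follows from \eqref{eq:box}. The bound $\langle1\rangle_q\ge1$ is the inequality $Z(W^-)\ge Z(W)$ of \cite{Arikan}, applied to $W=V^{+\cdots+}$.

B) Put $S=X+Y$ and $U=X-Y$. Since $\ln w(x)=|x|/2+\delta(x)$, equation \eqref{eq:box} gives
\[
e^{-A}=w(U)/w(S),\qquad A-A^\circ=\delta(S)-\delta(U).
\]
We have $w(x)\delta(x)\le e^{-3|x|/2}/\sqrt2$ and $1/w(x)\le e^{-x/2}$. We also have $\delta(x)/w(x)\le e^{-x}/2$ and $w(x)\le e^{x/2}+e^{-x/2}$. These two pairs of bounds give, respectively,
\begin{equation}\label{eq:two}
\E_r[e^{-A}\delta(U)]\le M_r(\tfrac12)^{2K},\qquad
\E_r[e^{-A}\delta(S)]\le\big(M_r(\tfrac12)M_r(\tfrac32)\big)^K .
\end{equation}
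Moreover,
\begin{equation}\label{eq:M}
M_r(\tfrac12)-M_r(\tfrac32)=2\sinh(b/4)\big((1-r)e^{-b/2}-re^{b/2}\big)
\end{equation}
is zero for $r=q$ and positive for $r=p$. This proves B.

C) The properties of $G$ give $G(A)=-G(\delta(U))+O(\delta(S))$ and $w(U)G(\delta(U))=O(e^{-3|U|/2})$. Also $|1/w(S)-e^{-S/2}|\le e^{-3S/2}$. By \eqref{eq:two} and \eqref{eq:M},
\[
\E_p[e^{-A}G(A)]=-\E_p\big[e^{-S/2}w(U)G(\delta(U))\big]+O\big(e^{-cK}M_p(\tfrac12)^{2K}\big).
\]
Change measure by the density $e^{-S/2}/M_p(\frac12)^{2K}$. Under the new law $\Prob^*$, the variable $U/b$ is a difference of two independent $\mathrm{Bin}(K,p^*)$ variables, where $p^*\in(0,1)$ does not depend on $K$. By the local limit theorem, $\sqrt K\,\Prob^*[U=bn]$ is uniformly bounded and tends, for each $n$, to the same positive constant. By dominated convergence, $\sqrt K\rho_p^{-K}\langle G(A)\rangle_p$ tends to a negative multiple of the sum in Proposition \ref{prop:sign}.
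\end{IEEEproof}

\begin{proposition}\label{prop:over}
There are a word $s$ and a profile $\epsilon$ with entries in $\{p,q\}$ such that $\E_\epsilon D_s<\E_\epsilon D_s^2$.
\end{proposition}
\begin{IEEEproof}
We may assume $p>0$. Indeed, a profile with entries in $\{q/2,q\}$ is a mixture of profiles with entries in $\{0,q\}$, and one of these inherits the inequality.

Let $\tau=(\rho_q/\rho_p)^{1/2}<1$, and let $\ell+1$ be the least power of two exceeding $(\rho_p\rho_q)^{-K/2}$. Then $\ell$ grows exponentially in $K$, and
\begin{equation}\label{eq:ell}
\ell\rho_q^K=O(\tau^K),\qquad 1/\ell=O(\tau^K\rho_p^K).
\end{equation}
Let $s$ consist of $\log_2K$ plus letters, one minus letter, and $\log_2(\ell+1)$ plus letters. Let $\epsilon$ equal $p$ on the first $2K$ positions and $q$ elsewhere. By \eqref{eq:rec}, $\Lambda_s$ is a sum of independent copies of $A$, one with $r=p$ and $\ell$ with $r=q$. Below, $\tO$ hides constants and fixed powers of $K$.

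\emph{Step 1: a Fourier integral.} Differentiating $1/\cosh x=\int_0^\infty\cos(\omega x)/\cosh(\pi\omega/2)\,d\omega$ gives
\[
\tanh x-\tanh^2x=e^{-x}\,\frac{\tanh x}{\cosh x}=e^{-x}\int_0^\infty\kappa(\omega)\sin(\omega x)\,d\omega .
\]
For $r=q$, the variable $2A$ is the true log-likelihood ratio of a symmetric channel. Hence $e^{-x}\Prob_q[A=x]$ is even in $x$, and $\langle\sin\omega A\rangle_q=0$. By independence,
\begin{equation}\label{eq:int}
\E_\epsilon[D_s-D_s^2]=\langle1\rangle_q^{\ell}\,M_p(1)^KM_q(1)^{K\ell}\int_0^\infty F(\omega)\varphi(\omega)^\ell\,d\omega,
\end{equation}
where $F(\omega)=\kappa(\omega)\langle\sin\omega A\rangle_p$ and $\varphi(\omega)=\langle\cos\omega A\rangle_q/\langle1\rangle_q$ are even functions. We show that the integral is negative for large $K$.

\emph{Step 2: the peaks of $\varphi^\ell$.} Let $\psi(\xi)=\langle\cos\xi A^\circ\rangle_q/\langle1\rangle_q$, which has period $\omega_0$. We have
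\[
\Prob_q[X=0]=\binom K{K/2}2^{-K}M_q(1)^K,\qquad \Prob_q[X=b]\ge\tfrac12\Prob_q[X=0],\qquad \Prob_q[Y\ge b]\to1 .
\]
So the probability measure $\langle\cdot\rangle_q/\langle1\rangle_q$ gives mass at least $c/K$ to each of $\{A^\circ=0\}$ and $\{A^\circ=b\}$. Consequently
\[
|\psi(\xi)|\le1-c\xi^2/K\qquad(|\xi|\le\omega_0/2).
\]
For $0\le k\le K^2$ and $|\xi|\le\omega_0/2$, Proposition \ref{prop:lattice}B gives
\begin{align*}
\varphi(k\omega_0+\xi)-\psi(\xi)&=\tO(\rho_q^K),\\
\varphi(k\omega_0+\xi)-\varphi(k\omega_0-\xi)&=-2\big\langle\sin(k\omega_0(A-A^\circ))\sin\xi A\big\rangle_q/\langle1\rangle_q=\tO(\rho_q^K)\,|\xi| .
\end{align*}
By \eqref{eq:ell}, the $(\ell-1)$-th powers of $\psi(\xi)$ and $\varphi(k\omega_0\pm\xi)$ are therefore $O(\Gamma(\xi))$, where $\Gamma(\xi)=e^{-c\ell\xi^2/K}$. The mean value theorem now yields
\begin{align}
\varphi(k\omega_0+\xi)^\ell-\psi(\xi)^\ell&=\tO(\tau^K)\,\Gamma(\xi),\label{eq:even}\\
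\varphi(k\omega_0+\xi)^\ell-\varphi(k\omega_0-\xi)^\ell&=\tO(\tau^K)\,|\xi|\,\Gamma(\xi).\label{eq:odd}
\end{align}
Note that $\int\Gamma=\tO(\ell^{-1/2})$ and $\int\xi^2\Gamma=\tO(\ell^{-3/2})$. Also
\begin{equation}\label{eq:nu}
\nu:=\int_{-\omega_0/2}^{\omega_0/2}\psi(\xi)^\ell\,d\xi\ge\frac{c}{K\sqrt\ell}.
\end{equation}
To see this, observe that $\psi\ge1-1/(8\ell)$ for $|\xi|\le1/(Kb\sqrt\ell)$, that $\psi\ge0$ for $|\xi|\le1/(Kb)$, and that the remaining range contributes $O(e^{-c\ell/K^3})$.

\emph{Step 3: summing the peaks.} The functions $F$, $F'$ and $F''$ are $\tO(e^{-|\omega|})$. Proposition \ref{prop:lattice}B gives $F(k\omega_0)=O(\rho_p^K)$, uniformly in $k$. Expand
\[
F(k\omega_0+\xi)=F(k\omega_0)+\xi F'(k\omega_0)+\tO(\xi^2).
\]
Use \eqref{eq:even} on the constant term and \eqref{eq:odd} on the linear term. For $k\le K^2$ this gives
\[
\int_{-\omega_0/2}^{\omega_0/2}(F\varphi^\ell)(k\omega_0+\xi)\,d\xi
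=\nu F(k\omega_0)+\tO\big(\ell^{-1/2}\tau^K\rho_p^K+\ell^{-3/2}\big).
\]
Sum over $k$, giving weight $1/2$ to $k=0$, where $F(0)=0$. The terms with $k>K^2$ contribute $O(e^{-cK^2})$, both to the integral and to the sum $\sum_{k\ge1}F(k\omega_0)=\langle G(A)\rangle_p$. With \eqref{eq:ell} we obtain
\[
\int_0^\infty F\varphi^\ell\,d\omega=\nu\,\langle G(A)\rangle_p+\tO\big(\ell^{-1/2}\tau^K\rho_p^K\big).
\]
By \eqref{eq:nu} and Proposition \ref{prop:lattice}C, the first term is at most $-cK^{-3/2}\ell^{-1/2}\rho_p^K$. Since $\tau<1$, it dominates the error, and \eqref{eq:int} is negative for large $K$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:kill}]
Take $s$ and $\epsilon$ from Proposition \ref{prop:over}. We first arrange that
\begin{equation}\label{eq:bad}
\E_\epsilon(1-D_s)^2\ge1 .
\end{equation}
This already holds if $\E_\epsilon D_s\le0$. Otherwise append $\mu$ minus letters and repeat the profile $2^\mu$ times. By \eqref{eq:rec}, the left side becomes $1-2(\E_\epsilon D_s)^{2^\mu}+(\E_\epsilon D_s^2)^{2^\mu}$, which is at least $1$ for large $\mu$. Rename the new word and profile $s$ and $\epsilon$.

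Inequality \eqref{eq:bad} concerns one decision rule. To pass to all rules, let $\pi$ choose $\epsilon$ with probability $a$ and the constant profile $q$ otherwise. For any $g$ in \eqref{eq:syn}, put $d^2=\E_V(g-g_V)^2$. Orthogonality gives
\[
\E_V(\sigma-g)^2=1-\chi(V^s)+d^2 .
\]
The noise has full support under $V$, and $(\sigma-g_V)^2=(1-D_s)^2$. So, for a constant $C$ independent of $g$ and $a$,
\[
\E_\epsilon(\sigma-g)^2\ge\E_\epsilon(1-D_s)^2-4\E_\epsilon|g-g_V|\ge1-Cd .
\]
Average these two relations with weights $1-a$ and $a$, and minimize over $d$. The result is
\[
\chi(W_\pi^s)\le(1-a)\chi(V^s)+\frac{C^2a^2}{4(1-a)} .
\]
Since $\chi(V^s)>0$, we can fix $0<a\le\eta$ such that $\chi_W:=\chi(W_\pi^s)$ is smaller than $\chi_V:=\chi(V^s)$.

Finally, append $\mu$ minus letters and then $\mu'$ plus letters to obtain a word $s'$. Let $\pi'$ be the corresponding product of copies of $\pi$. By \eqref{eq:std},
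\[
I(W_{\pi'}^{s'})\le2^{\mu'}\chi_W^{2^\mu},\qquad
1-I(V^{s'})\le\exp\big(-\tfrac12\,2^{\mu'}\chi_V^{2^\mu}\big).
\]
Let $\mu'\ge0$ be least such that $2^{\mu'}\chi_V^{2^\mu}\ge2\ln(1/\eta)$. The second bound is then at most $\eta$. The product $2^{\mu'}\chi_V^{2^\mu}$ stays bounded as $\mu\to\infty$, so the first bound tends to $0$. Under $\pi'$ the expected fraction of entries equal to $p$ is at most $a\le\eta$.
\end{IEEEproof}

\section{Discussions}
Theorem \ref{thm:main} and Proposition \ref{prop:ml} locate the loss. The code designed for $V$ is good for every profile, and no choice of metric repairs its successive decoder. What this decoder lacks is the use of frozen bits that lie ahead of it. Granting it the next $o(N)$ of them is not enough, since trying all their values costs only a subexponential list.

The statements are asymptotic. Our construction uses very long words, and we make no claim about practical blocklengths or about the size of $1-h(q)-C_S(p,q)$. It also relies on the lattice structure of the BSC, so it does not treat Gaussian channels.

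Nor do we decide whether the SCD for BSC$(q)$ is reliable on a \emph{stationary} BSC$(p)$. This is asserted in \cite{Alsan} and revisited as a question in \cite[Chapter 8]{AlsanThesis}. We have not used the preservation theorem behind the assertion \cite[Theorem 2]{Alsan}, because it fails in its stated generality. For example, take a design channel and a true channel whose output laws given input $0$ are $(0.45,0.35,0.15,0.05)$ and $(0,0.8,0,0.2)$, with the reversed laws given input $1$. The design likelihood ratios are $(1/9,3/7,7/3,9)$. Under both channels this ratio exceeds $1$ with probability $0.2$, so the hypotheses hold. After a plus step it is at least $1$ with probability $0.225$ under the design channel, but $0.36$ under the true one.

\section{Appendix}
It remains to prove Lemmas \ref{lem:conv} and \ref{lem:ach} and Proposition \ref{prop:sign}.

\begin{IEEEproof}[Proof of Lemma \ref{lem:conv}]
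Condition on the decoder's private randomness. Let $j$ be the index of $s$, and put $I=I(W_\pi^s)$. By \eqref{eq:seg}, the pair $\Omega=(y,u_1^{(j-1)T})$ is equivalent to the outputs of $T$ independent uses of $W_\pi^s$. Their input vector $\mathbf v=(v_j^{(t)})_{t\le T}$ is uniform and is in bijection with the bits of the segment.

The list $\mathcal L_{jT}$ is determined by $\Omega$ and the frozen bits in the segment, of which there are at most $(1-I-\theta)T$. Take the union of the lists over all values of these bits. This gives a set of at most $L2^{(1-I-\theta)T}$ candidates for $\mathbf v$. It depends only on $\Omega$, and it contains $\mathbf v$ whenever the decoder succeeds.

The variable $-\log_2\Prob[\mathbf v\mid\Omega]$ is a sum of $T$ bounded i.i.d.\ terms of mean $1-I$. By Hoeffding's inequality, $\Prob[\mathbf v\mid\Omega]\le2^{-(1-I-\theta/2)T}$ except with probability $2^{-c'T}$, for some $c'>0$. The candidates that satisfy this bound have total posterior mass at most $L2^{-\theta T/2}$. Hence the success probability is at most $2^{-c'T}+L2^{-\theta T/2}$, where $T=2^{-m}N$.
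\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:ach}]
Freeze every segment with $J(s)<1-\gamma$, and consider any other word $s$, of index $j$. For each $\pi$, the best guess of $z_j$ from $z_1^{j-1}$ errs with probability at most $H(z_j\mid z_1^{j-1})\le\gamma$. By the minimax theorem for finite games, one randomized guessing rule errs with probability at most $\gamma$ for all profiles in $\{p,q\}^B$. The same then holds for all profiles in $[p,q]^B$.

Suppose the earlier segments are decoded correctly. By \eqref{eq:seg}, the decoder knows $v_1^{j-1}$, and hence $z_1^{j-1}$, in each block. It applies the rule independently in each block. This gives estimates of $v_j^{(1)},\dots,v_j^{(T)}$ whose errors are independent of each other and of $u$, and have probabilities at most $\gamma$. On these estimates it runs the SCD of length $T=2^k$ with the metric of BSC$(\gamma)$.

We bound the bit errors by the mismatched Bhattacharyya parameter $\E e^{-\Lambda}$ of \cite{Alsan}, with $\Lambda$ now computed for BSC$(\gamma)$. Define
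\[
\zeta_\emptyset=2\sqrt{\gamma(1-\gamma)},\qquad\zeta_{s'+}=\zeta_{s'}^2,\qquad\zeta_{s'-}=2\zeta_{s'} .
\]
By \eqref{eq:rec}, \eqref{eq:box} and induction, $\Prob[\Lambda_{s'}\le0]\le\E e^{-\Lambda_{s'}}\le\zeta_{s'}$. Place data on the words $s'$ of length $k$ with $\zeta_{s'}\le4^{-k}$. The block error probability is then at most $N4^{-k}=B/T$, which tends to $0$.

To count these words we follow \cite{Arikan}. For a uniformly random word, let $S_k$ be the walk from $0$ that moves by $-7$ at a plus letter and by $+1$ at a minus letter. On the event $\log_2\zeta_\emptyset+\sup_iS_i\le-7$, induction gives $\log_2\zeta_{s'}\le\log_2\zeta_\emptyset+S_k$. Let $r(\gamma)$ be the probability of this event. The walk has drift $-3$, so $r(\gamma)\to1$ as $\gamma\to0$, and $\Prob[S_k\le-2k]\to1$. Data therefore occupy a fraction at least $r(\gamma)-o(1)$ of each segment in use. The work per block is bounded, and the outer decoders take $O(N\log N)$ operations in total.
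\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:sign}]
\emph{The case $b\ge\ln2$.} We have
\[
1/\cosh(\pi\omega/2)=\prod_{k\text{ odd}}(1+\omega^2/k^2)^{-1}=\E e^{-\Theta\omega^2},
\]
where $\Theta$ is a sum of independent exponential variables with means $1,3^{-2},5^{-2},\dots$. Hence $G=-\frac12\E\vartheta'$, where, with $x_0=e^{-\Theta\omega_0^2}$, Jacobi's triple product gives
\[
\vartheta(x)=\sum_{k\in\Z}x_0^{k^2}\cos(k\omega_0x)=\prod_{k\ge1}(1-x_0^{2k})\big(1+2x_0^{2k-1}\cos\omega_0x+x_0^{4k-2}\big).
\]
The product shows that $\vartheta'<0$ on $(0,b/2)$, so $G>0$ there. Now $0<\delta(bn)\le\frac12\ln2\le b/2$, and $\delta(bn)<b/2$ for $n\ne0$. All terms of the sum are thus nonnegative, and those with $n\neq0$ are positive.

\emph{The case $b<\ln2$.} Put $w_n=w(bn)$, $t(x)=\frac\pi b\ln(1+e^{-2bx})$, and $t_n=t(n)$. The sum equals $\sum_{k\ge1}\kappa(k\omega_0)\Sigma_k$, where
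\[
\Sigma_k=\sum_{n\in\Z}w_n\sin(kt_{|n|}).
\]
We bound $\Sigma_1$ from below by a summation by parts, as in the Kusmin--Landau inequality, and then show that the other harmonics are smaller.

We have $t'<0$, $t'(0)=-\pi$, and $t''(x)=\pi b/\cosh^2(bx)$. So $d_n=t_n-t_{n+1}$ lies in $(0,\pi)$ and decreases for $n\ge0$. Set $d_{-1}=\pi$. Define $a_{-1}=a_0=w_0/2=1/\sqrt2$ and $a_n=w_n-a_{n-1}$. The increments $f_n=a_n-a_{n-1}$ satisfy $f_0=0$, $f_1=w_1-w_0\ge0$, and
\[
f_{n+2}-f_n=w_{n+2}-2w_{n+1}+w_n\ge0,
\]
because $w$ is log-convex. Thus $a_n$ is nondecreasing. So is $\beta_n=a_n\cot(d_n/2)$, which starts from $\beta_{-1}=0$. Using the identity $\sin t_n+\sin t_{n+1}=\cot(d_n/2)(\cos t_{n+1}-\cos t_n)$, we get
\begin{equation}\label{eq:parts}
\Sigma_1=2\sum_{n\ge0}a_n(\sin t_n+\sin t_{n+1})=2\sum_{n\ge0}(\beta_n-\beta_{n-1})(1-\cos t_n).
\end{equation}
The boundary term vanishes because $\beta_n=O(e^{5bn/2})$ and $1-\cos t_n=O(e^{-4bn})$.

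Every term on the right of \eqref{eq:parts} is nonnegative. As $t_0>\pi$, there is a last $n\ge0$ with $t_n\ge\pi/2$. For this $n$ we have $t_n<3\pi/2$, so $1-\cos t_n\ge1$. We also have $e^{-2bn}\ge b/2$. Since $d_{n-1}\ge-t'(n)$ and $e^{-2b}>1/4$, Taylor's formula gives
\[
d_{n-1}-d_n\ge\tfrac12t''(n+1)\ge\tfrac12\pi b\,e^{-2b(n+1)}\ge\pi b^2/16 .
\]
The derivative of $\cot(x/2)$ is at most $-1/2$ on $(0,\pi]$. This single term therefore gives
\[
\Sigma_1\ge\frac{\pi b^2}{16\sqrt2}>\frac{b^2}8 .
\]

For the other harmonics, $\kappa(k\omega_0)/\kappa(\omega_0)\le2ke^{-(k-1)\pi^2/b}$ and
\[
|\Sigma_k|\le k\sum_{n\in\Z}w_nt_{|n|}\le k\,\frac{\sqrt2\,\pi}b\Big(1+\frac4{3b}\Big)\le\frac{10k}{b^2}.
\]
Consequently
\[
\sum_{k\ge2}\frac{\kappa(k\omega_0)}{\kappa(\omega_0)}|\Sigma_k|\le\frac{100}{b^2}\,e^{-\pi^2/b}<\frac{b^2}8 .
\]
The last inequality holds because $800b^{-4}e^{-\pi^2/b}$ is increasing on $(0,1]$ and is below $0.05$ at $b=1$. The first harmonic dominates, and the sum is positive.
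\end{IEEEproof}

\end{document}
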